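# Average-energy games: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an average-energy game, two players move along a finite graph with integer weights and compete over the long-run average of the accumulated weight. Bouyer, Markey, Randour, Larsen and Laursen proved that both players have optimal memoryless strategies. They also proved that the decision problem is in NP ∩ coNP, is in P for one player, and is at least as hard as mean-payoff games.

We give a short, self-contained proof of this theorem. Determinacy and both upper bounds follow from one lemma, which uses the discounted value as a potential and bounds the average-energy of an arbitrary play by a telescoping sum. The determinacy proof needs no separate one-player theorem, no lifting from one to two players, and no estimates on lassos. Its only imported result is Banach's fixed-point theorem.

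## 1 Introduction

**Quantitative games.** Games on weighted graphs model a controller that manages a resource against a hostile environment. For each way of scoring a play, one asks whether the players need memory and how hard it is to find the winner. For mean-payoff games, the classical answers are that memory is useless [8] and that the problem is in NP ∩ coNP [19].

**Average-energy games.** The average-energy (AE) payoff averages the *partial sums* of the weights. If the weights are flows into and out of a tank, it measures the typical content of the tank. This payoff depends on finite prefixes and on the order of the weights, and it can be infinite. The usual criteria for memoryless determinacy therefore do not apply directly [4].

**Motivating example.** Take a cycle with an edge of weight $1$ from $u$ to $v$ and an edge of weight $-1$ back. From $u$, the energy runs through $0,1,0,1,\dots$ and has average $1/2$. With discount factor $1/(1+\varepsilon)$, the two states have discounted values $x(u)=1/(2+\varepsilon)$ and $x(v)=-x(u)$. Add the discounted value of the current state to the current energy. The result always lies within $\varepsilon/4$ of $1/2$, so the correction removes nearly all of the oscillation and keeps the average. We show that a one-sided version of this holds in every game, whatever the opponent does.

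**Contributions.** We reprove the main theorem of Bouyer et al. [4] (Thms. 6–10 of the full version [5]). As in that work, games are finite, turn-based and deterministic, with integer weights and no deadlocks.

A) AE games are determined, and each player has a memoryless strategy that is optimal from all states. The same two strategies work for the $\limsup$ and $\liminf$ variants (Thm. 2).

B) The AE problem is in P for one-player games (Thm. 4). For two-player games it is in UP ∩ coUP, hence in NP ∩ coNP (Thm. 5).

C) Mean-payoff games reduce to AE games in polynomial time (Thm. 6). Here we use the construction of [4], which is already short.

The simplification lies in Lem. 1, which yields both A and B. The games with additional energy bounds, also studied in [4], are a separate topic that we do not treat.

**Related work.** Thuijsman and Vrieze [17] introduced this payoff for games, under the name *total reward*. For Markov decision processes, the link between averaged partial sums and discount factors close to one goes back to Veinott [18] and to Denardo and Miller [7].

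The three earlier proofs of A that we know each have two stages (Table 1). One stage shows that a player who is alone gains nothing from memory. The other produces a pair of strategies for two players. Boros et al. [3] also remark that A can be derived from the theory of fairly mixing payoffs [9], although that criterion does not apply to AE as it stands [5].

| Proof | Plays that use memory | Two players |
|---|---|---|
| Bouyer et al. [4, 5] | extraction of prefixes and zero cycles | lifting theorem of [10] |
| Boros et al. [2] | linear programming | discounted approximation |
| Boros et al. [3] | combinatorial best-response theorem | discounted estimates on lassos |
| This paper | Lem. 1 | Lem. 1 |

*Table 1: Ingredients of the proofs of memoryless determinacy.*

The closest work is [3], and the idea of solving these games by discounting is not ours. Its Theorem 1 gives an explicit discount factor beyond which discount-optimal strategies form a saddle point *among memoryless strategies*. A further section then deals with opponents that use memory. A reduction to discounted games, and hence B, can also be derived from those results. Our lemma handles all opponents at once and so replaces both stages. The results of [2] and [3] are more general in other directions: they cover stochastic games and iterated partial sums, respectively.

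Our auxiliary tools are standard. The fixed-point equation is Shapley's [16], and selecting strategies that recur as the discount vanishes is Blackwell's argument [1]. Potentials [11] and the summation of discounted inequalities along a play [14] are familiar from the mean-payoff setting. The complexity arguments follow Zwick and Paterson [19], Jurdziński [12], and Papadimitriou and Tsitsiklis [15] (see also [13, Prop. 1]). We have not found the argument of Lem. 1 in the literature.

## 2 Preliminaries

**Graph games.** A game $G=(S_1,S_2,E,w)$ has a finite set of states $S=S_1\uplus S_2$, edges $E\subseteq S\times S$, and weights $w\colon E\to\mathbb Z$. Every state has an outgoing edge. Player $\mathcal P_i$ moves at the states of $S_i$. We write $n=|S|$ and $W=\max_{e\in E}|w(e)|$. In a *one-player* game, $S_1$ or $S_2$ is empty.

**Payoffs of plays.** The *energy level* $EL(\rho)$ of a finite path $\rho$ is the sum of its weights. Paths may repeat states. A *play* is an infinite path $\pi=s_0s_1\dots$, and $\pi(i)$ denotes $s_0\dots s_i$. Its average-energy and mean-payoff are

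$$
\overline{AE}(\pi)=\limsup_{m\to\infty}\frac1m\sum_{i=1}^m EL(\pi(i)),
\qquad
\overline{MP}(\pi)=\limsup_{m\to\infty}\frac1m\,EL(\pi(m)).
$$

Using $\liminf$ instead gives $\underline{AE}$ and $\underline{MP}$. Player $\mathcal P_1$ minimizes and $\mathcal P_2$ maximizes.

**Strategies.** A strategy $\sigma_i$ of $\mathcal P_i$ chooses a next edge for each finite path ending in $S_i$. It is *memoryless* if the choice depends only on the last state. We write $\mathrm{Outs}(s,\sigma_i)$ for the set of plays from $s$ that follow $\sigma_i$. Two memoryless strategies, one per player, produce a *lasso*: a path of fewer than $n$ edges, followed by a cycle of at most $n$ edges repeated forever.

**Game values.** Suppose that $c\in\mathbb R\cup\{\pm\infty\}$ satisfies $\overline{AE}\le c$ on $\mathrm{Outs}(s,\sigma_1)$ and $\underline{AE}\ge c$ on $\mathrm{Outs}(s,\sigma_2)$. Then $c$ is the *value* $\mathrm{val}(s)$, and $\sigma_1,\sigma_2$ are *optimal* from $s$. Since $\underline{AE}\le\overline{AE}$, this is optimality for both variants of the payoff.

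## 3 Average-Energy

Numbers in the input are written in binary.

**Problem (AE).** The input is a game, a state $s$ and a threshold $t\in\mathbb Q$. Does some strategy $\sigma_1$ ensure $\overline{AE}(\pi)\le t$ for all $\pi\in\mathrm{Outs}(s,\sigma_1)$?

### 3.1 Relation with discounting

For $\varepsilon>0$, consider the equations

$$
(1+\varepsilon)\,x(u)=
\begin{cases}
\min_{(u,v)\in E}\big(w(u,v)+x(v)\big)&\text{if }u\in S_1,\\[2pt]
\max_{(u,v)\in E}\big(w(u,v)+x(v)\big)&\text{if }u\in S_2.
\end{cases}
\tag{1}
$$

The right-hand side, divided by $1+\varepsilon$, is a contraction of $\mathbb R^S$ in the maximum norm. By Banach's theorem, (1) has a unique solution $x_\varepsilon$. At each state, fix an edge attaining the minimum or maximum. This defines memoryless strategies $\sigma_1^\varepsilon$ and $\sigma_2^\varepsilon$, which we call *greedy*.

### 3.2 A useful property of greedy strategies

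As in the motivating example, we correct the energy by adding $x_\varepsilon$. When $\mathcal P_1$ plays greedily, the corrected energy rises very little in one step. Because weights are integers, these small rises cannot accumulate. The original energy is then bounded by the corrected one plus a telescoping term.

**Lemma 1.** *Let $t\in\mathbb R$, $0<\delta<1$, $B=|t|+n(W+1)$ and $0<\varepsilon\le\delta/(nB)$. For every state $s$:*

1. *if $x_\varepsilon(s)\le t$, then $\overline{AE}(\pi)\le t+\delta$ for all $\pi\in\mathrm{Outs}(s,\sigma_1^\varepsilon)$;*
2. *if $x_\varepsilon(s)\ge t$, then $\underline{AE}(\pi)\ge t-\delta$ for all $\pi\in\mathrm{Outs}(s,\sigma_2^\varepsilon)$.*

*Proof.* Swapping the players and negating $w$, $t$ and $x_\varepsilon$ exchanges the two claims, so we prove the first. Write $x=x_\varepsilon$. Delete the edges leaving $S_1$ that $\sigma_1^\varepsilon$ does not use, and let $H$ be the part of the remaining graph reachable from $s$. By (1), every edge $(u,v)$ of $H$ satisfies

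$$
w(u,v)+x(v)\le x(u)+\varepsilon x(u). \tag{2}
$$

*States.* If $x(u)\le B$, then $\varepsilon x(u)\le 1$, and (2) gives $x(v)\le x(u)+W+1$. By induction on $d$, a state at distance $d<n$ from $s$ in $H$ has $x\le t+d(W+1)\le B$. Hence $\varepsilon x(u)\le\delta/n$ for every state $u$ of $H$.

*Paths.* We claim that every finite path $\rho$ of $H$, say from $u$ to $v$, satisfies

$$
EL(\rho)+x(v)\le x(u)+\delta. \tag{3}
$$

If $\rho$ has at most $n$ edges, sum (2) along it. In particular, a cycle of at most $n$ edges has energy at most $\delta<1$, hence at most $0$ by integrality. A longer path contains such a cycle. Deleting the cycle keeps the endpoints and does not decrease the energy, so (3) follows by induction on the length.

*Plays.* Let $\pi=s_0s_1\dots\in\mathrm{Outs}(s,\sigma_1^\varepsilon)$. Put $e_i=EL(\pi(i))$ and $y_i=e_i+x(s_i)$. By (3), $y_j\le y_i+\delta$ whenever $i\le j$. In particular, $y_j\le x(s)+\delta\le t+\delta$ for all $j$.

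If $(y_i)$ is unbounded below, then $y_j\le y_i+\delta$ forces $y_j\to-\infty$. As $x$ takes finitely many values, $e_j\to-\infty$ too, and $\overline{AE}(\pi)=-\infty$.

Otherwise, $(y_i)$ is bounded. Inequality (2) reads $y_{i+1}-y_i\le\varepsilon(y_i-e_i)$, that is,

$$
e_i\le y_i+\frac{y_i-y_{i+1}}{\varepsilon}.
$$

Averaging over $i=1,\dots,m$ gives

$$
\frac1m\sum_{i=1}^m e_i\le t+\delta+\frac{y_1-y_{m+1}}{\varepsilon m},
$$

and the last term tends to $0$ as $m\to\infty$. ∎

### 3.3 Memoryless determinacy

One of the two cases of Lem. 1 always applies. Letting $\varepsilon$ tend to zero therefore leaves no gap between the guarantees of the two players.

**Theorem 2.** *In an AE game, every state has a value, and each player has a memoryless strategy that is optimal from all states.*

*Proof.* There are finitely many pairs of memoryless strategies, so some pair $(\sigma_1,\sigma_2)$ equals $(\sigma_1^\varepsilon,\sigma_2^\varepsilon)$ for arbitrarily small $\varepsilon$. Fix any state $s$ and define, in $\mathbb R\cup\{\pm\infty\}$,

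$$
a=\inf_{\pi\in\mathrm{Outs}(s,\sigma_2)}\underline{AE}(\pi),
\qquad
b=\sup_{\pi\in\mathrm{Outs}(s,\sigma_1)}\overline{AE}(\pi).
$$

The play that follows both strategies shows that $a\le b$. Suppose that $a<b$. Choose $t\in\mathbb R$ and $\delta\in(0,1)$ with $a<t-\delta$ and $t+\delta<b$. Take one of the above $\varepsilon$ that is small enough for Lem. 1. The lemma gives $b\le t+\delta$ or $a\ge t-\delta$, a contradiction. Hence $a=b$, and both strategies are optimal from $s$. ∎

Thus $\sigma_1$ wins for threshold $t$ if $\mathrm{val}(s)\le t$, and $\sigma_2$ wins otherwise.

### 3.4 Solving average-energy games

**The reduction.** Finite values have denominator at most $n$. The approximation in Lem. 1 therefore decides the AE problem exactly, for one $\varepsilon$ of polynomial bit length.

**Lemma 3.** *Let $t=p/q$, with $p,q$ integers and $q\ge1$. Put*

$$
t'=t+\frac1{2nq},\qquad \delta=\frac1{3nq},\qquad \varepsilon=\frac{\delta}{n\,(|t'|+n(W+1))}.
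$$

*Then $\mathrm{val}(s)\le t$ if and only if $x_\varepsilon(s)\le t'$.*

*Proof.* By Thm. 2, $\mathrm{val}(s)$ is the average-energy of a lasso, whose cycle has some length $\ell\le n$. If the cycle has nonzero energy, the value is infinite. Otherwise the energy levels are integers that eventually repeat with period $\ell$, so the value is a multiple of $1/\ell$. In both cases, $\mathrm{val}(s)>t$ implies $\mathrm{val}(s)\ge t+1/(nq)$.

Now apply Lem. 1 with threshold $t'$. If $x_\varepsilon(s)\le t'$, then $\mathrm{val}(s)\le t'+\delta<t+1/(nq)$, so $\mathrm{val}(s)\le t$. If $x_\varepsilon(s)>t'$, then $\mathrm{val}(s)\ge t'-\delta>t$. ∎

It remains to compute or certify $x_\varepsilon$. Put $\lambda=1/(1+\varepsilon)$, and define the *discounted weight* of a finite or infinite path $s_0s_1\dots$ as $\sum_i\lambda^{i+1}w(s_i,s_{i+1})$. A play that follows $\sigma_1^\varepsilon$ satisfies $x_\varepsilon(s_i)\ge\lambda\big(w(s_i,s_{i+1})+x_\varepsilon(s_{i+1})\big)$ at each step. Iterating shows that its discounted weight is at most $x_\varepsilon(s_0)$. The reverse inequality holds for plays that follow $\sigma_2^\varepsilon$. So $x_\varepsilon$ is the value of the discounted game, and Lem. 3 is a polynomial-time reduction to that game.

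**One-player games.** With a single player, dynamic programming finds the best discounted lasso.

**Theorem 4.** *One-player AE games can be decided in polynomial time.*

*Proof.* Take $\varepsilon$ as in Lem. 3 and suppose that $S_2=\emptyset$. Then $x_\varepsilon(s)$ is the least discounted weight of a play from $s$, and the greedy lasso attains it.

Let $D_k(u,v)$ be the least discounted weight of a path from $u$ to $v$ with exactly $k$ edges, or $+\infty$ if there is none. For $k\le n$, these numbers have polynomial bit length and are computed by

$$
D_{k+1}(u,v)=\min_{(u,u')\in E}\lambda\big(w(u,u')+D_k(u',v)\big).
$$

We have

$$
x_\varepsilon(s)=\min_{v\in S,\;0\le k<n,\;1\le\ell\le n}\left(D_k(s,v)+\frac{\lambda^k}{1-\lambda^\ell}\,D_\ell(v,v)\right).
$$

Indeed, every finite term is the discounted weight of a play from $s$, and some term is at most the discounted weight of the greedy lasso. Lem. 3 now decides the game. If $S_1=\emptyset$, use maxima and $-\infty$ instead. ∎

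**Two-player games.** The vector $x_\varepsilon$ certifies both answers. Recall that UP is the subclass of NP in which each input has at most one accepted certificate.

**Theorem 5.** *The two-player AE problem belongs to* UP ∩ coUP, *and hence to* NP ∩ coNP.

*Proof.* Take $\varepsilon$ and $t'$ as in Lem. 3. The vector $x_\varepsilon$ satisfies one linear equation $(1+\varepsilon)x(u)-x(v)=w(u,v)$ for each state $u$, where $(u,v)$ is its greedy edge. This system is strictly diagonally dominant, hence nonsingular. By Cramer's rule, $x_\varepsilon$ is rational and has polynomial bit length.

Guess a vector of such fractions in lowest terms, and check (1). Only $x_\varepsilon$ passes the check. Comparing $x_\varepsilon(s)$ with $t'$ then decides both the problem and its complement. ∎

*Remark.* Recent preprints give polynomial-time algorithms for mean-payoff games (see [6] and its references) and for deterministic discounted games with any rational discount factor [13, Thm. 2]. Granting the latter result, Lem. 3 places the two-player AE problem in P. None of our theorems depends on these preprints.

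**Complexity lower bound.** The construction of [4] turns each weight into a temporary energy level.

**Theorem 6.** *There is a polynomial-time reduction from mean-payoff games to AE games.*

*Proof.* Subdivide each edge $e$ by a fresh state, and give the two halves weights $2w(e)$ and $-2w(e)$. Fresh states offer no choice, so plays and strategies from the original states correspond in the two games.

A play with weights $w_0,w_1,\dots$ becomes a play with energy levels $2w_0,0,2w_1,0,\dots$. The average of the first $2k$ levels is $(w_0+\dots+w_{k-1})/k$. The average of the first $2k-1$ levels differs from it by at most $W/(2k-1)$. Hence $\overline{AE}$ of the new play equals $\overline{MP}$ of the old one, and likewise for $\liminf$. The winner is therefore the same for every threshold. ∎
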